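# How Much Can Initialization Selection Save When Depth Exceeds Width? Sharp Exponents for Leaving the Initial Plateau of ReLU Gradient Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much time can be saved by selecting among random initializations of a very deep network. We consider bias-free ReLU networks of depth $D$ and width $w$, with Gaussian He initialization and $2\log_2D\le w\ll D/\log D$, trained by gradient flow on the squared loss. The data are fixed, and the labels lie in an open half-space, as one-hot labels do. The task is to leave the initial plateau, that is, to bring the loss a small fixed amount below that of the zero predictor.

Put $T=\exp(5D/(4w))$. A single run needs time $T^{1-o(1)}$, and time $T^{1+o(1)}$ suffices with probability at least $1/2-o(1)$. Selection by initial loss reduces the total cost, including all discarded candidates, to $T^{2-\sqrt3+o(1)}\approx T^{0.268}$. No selection procedure has a smaller exponent, even if exact predictions are free. For procedures that see only losses, with errors up to $T^{-\beta}$, the optimal exponent is $\frac12(1-\min\{\beta,2-\sqrt3\})^2$. The main tool is a moment bound for deep ReLU features under worst-case weight perturbations. It holds at every depth and width and is asymptotically exact at an inverse-polynomial radius.

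## 1 Introduction

Drawing an initialization is cheap, while training it can be expensive. Anonymous (2027) studies when it pays to draw several candidates, score them, and train only the winner. That work treats two-hidden-layer ReLU networks in the infinite-width limit, with a fixed number of candidates and updates. It gives a sufficient condition for scoring to repay its cost, and leaves deeper networks open. Two basic questions remain. Can selection change the order of growth of the training cost? What is the most that any selection procedure can achieve?

We answer both for the initial plateau of networks whose depth exceeds their width. As in that work, the architecture, optimizer, and initialization law are fixed, and every candidate is charged to the budget. We study bias-free ReLU networks with He initialization, labels in an open half-space, and $2\log_2D\le w\ll D/\log D$. Training is by gradient flow, and its cost is the flow time.

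The answer comes from a balance between searching and training. The last hidden layer of a typical candidate has norm about $1/T$, where $T=\exp(5D/(4w))$. About one candidate in $T^{(1-\alpha)^2/2}$ has the larger norm $T^{-\alpha}$. We prove that such a candidate leaves the plateau in time about $T^\alpha$ if its initial output has the right sign. The search and training costs are equal when $\alpha=(1-\alpha)^2/2$, which gives $\alpha=2-\sqrt3$.

The main difficulty is to show that nothing does better. An exponentially large pool contains exceptional networks. One of them might have a tiny initial output but lie next to an activation pattern with a much larger output, which training would find quickly. Standard perturbation bounds need a width polynomially larger than the depth, so they cannot exclude this. We exclude it by a weighted count of all reachable activation patterns.

Our contributions are:

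1. At every depth and width, we bound the moments of order at most one of the largest feature norm reachable by perturbing the weights. At a suitable inverse-polynomial radius, they equal the unperturbed moments up to a factor $1+o(1)$ (Theorem 1).
2. In the regime above, we show that one forward pass predicts the length of the plateau up to polynomial factors, for seeds that start below the loss of the zero predictor. We also find the exact exponent of the probability of an unusually short plateau (Theorem 2).
3. In the same regime, we find the optimal budget exponent over all selection procedures. We also find it over all procedures that observe only losses of a given precision, a class containing restarts, successive halving, and learning-curve extrapolation (Theorem 3).

These results concern the first fixed decrease of the training loss. They give training to any fixed accuracy only when there is one training example. We do not analyze the discretization of the flow.

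Section 2 sets up the problem. Sections 3 and 4 state the results, Section 5 discusses earlier work, and Section 6 lists open questions. The supplement contains all proofs.

## 2 Problem, procedures, and compute accounting

Fix data $(x_i,y_i)_{i=1}^n$ with $x_i\in\mathbb R^d$ and $y_i\in\mathbb R^k$. Assume that, for some unit vector $u$ and some $\gamma>0$,

$$\|x_i\|=1,\qquad \|y_i\|\le1,\qquad \langle u,y_i\rangle\ge\gamma\quad(1\le i\le n). \tag{1}$$

Positive scalar labels, after scaling, and one-hot labels satisfy the label conditions. The network has $D$ hidden layers of width $w$:

$$h_0(x)=x,\qquad h_l(x)=\operatorname{ReLU}(W_lh_{l-1}(x)),\qquad f(x)=Ah_D(x).$$

The entries of $W_1,\dots,W_D$ are $N(0,2/w)$, those of $A$ are $N(0,1/w)$, and all are independent. The hidden-to-hidden layers thus have the variance of He et al. (2015). Write $\theta=(W_1,\dots,W_D,A)$. Unmarked norms are Euclidean or Frobenius.

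The loss is $L(\theta)=\frac1{2n}\sum_i\|y_i-f(x_i)\|^2$. Let $L_\varnothing$ be the loss of the zero predictor, and measure progress by

$$G=L_\varnothing-L=N-\frac Q2,\qquad N=\frac1n\sum_i\langle y_i,f(x_i)\rangle,\qquad Q=\frac1n\sum_i\|f(x_i)\|^2.$$

Put $H=\max_i\|h_D(x_i)\|$. We write $G_0,H_0$ for the values at initialization.

All layers are trained by the gradient flow $\dot\theta\in-\partial L(\theta)$, where $\partial$ is the Clarke subdifferential. Solutions need not be unique, and our results hold for any measurable choice of them. Fix a target $0<\kappa<\gamma^2/(2n)$ and define the length of the plateau by

$$\tau=\inf\{t\ge0:G(\theta_t)\ge\kappa\}.$$

For $n=1$ we can take $\gamma=\|y_1\|$, so $\kappa$ can be any number in $(0,L_\varnothing)$.

Limits are taken with the data and $\kappa$ fixed and

$$D\to\infty,\qquad w\ge2\log_2D,\qquad \frac{D}{w\log D}\to\infty,\qquad T:=\exp\Big(\frac{5D}{4w}\Big). \tag{2}$$

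The lower bound on $w$ makes it unlikely that a whole layer is inactive. Under (2), every fixed power of $Dw$ is $T^{o(1)}$.

**Selection procedures.** A procedure draws independent candidates and trains them. It may be randomized and adaptive, and it may pause and resume runs. It changes weights only by training. Each draw costs $1$, and training a candidate for time $t$ costs $t$. Multiplying either cost by a polynomial in $Dw$ changes none of our exponents. The procedure succeeds if it stays within its budget and returns a trained candidate with $G\ge\kappa$.

An *unrestricted* procedure may compute anything about the candidates it has drawn at no cost, including their exact future losses.

A *loss-only procedure with precision $\epsilon$* knows the data and the model. About its candidates it sees only reports of their current losses, each within $\epsilon$ of the truth. Its guarantee must hold for all such reporting errors.

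## 3 From initial features to the length of the plateau

For a standard Gaussian vector $g\in\mathbb R^w$, put

$$X=\frac2w\|\operatorname{ReLU}(g)\|^2,\qquad \mu(p)=\mathbb EX^{p/2}.$$

For a unit input $x$, rotation invariance shows that $\|h_D(x)\|^2$ is distributed as a product of $D$ independent copies of $X$. Hence $\mathbb E\|h_D(x)\|^p=\mu(p)^D$.

Let $m_\delta(x)$ be the supremum of $\|h_D(x)\|$ over all networks with weights $W_l+\Delta_l$, where $\|\Delta_l\|_{\rm op}<\delta$ for every $l$. The perturbations may depend on all the weights and may change any activation gates.

**Theorem 1** (Stability at every depth and width)**.** *For all $D,w\ge1$, every unit input $x$, $0<\delta\le1/w$, and $0<p\le1$,*

$$\mu(p)^D\le\mathbb E\,m_\delta(x)^p\le\exp(11D^2w^2\delta)\,\mu(p)^D.$$

*Proof roadmap.* For a fixed activation pattern, we enclose the reachable features in a convex set. This is possible because the $\ell_1$ norm is linear on nonnegative vectors. A sign symmetry replaces the sum over patterns by a count of the orthants that a convex set meets. We bound this count by the number of coordinate subspaces that the set meets. Each such subspace imposes independent Gaussian constraints on the previous layer. A potential that sums over the number of constraints then grows by almost exactly $\mu(p)$ per layer.

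**Theorem 2** (Length of the plateau)**.** *Assume (1) and (2).*

*(a) We have $\log H_0/\log T\to-1$ in probability, and $\mathbb P(G_0>0)\to1/2$. There is a constant $C$ such that, with probability tending to one,*

$$\tau\ge\frac{(Dw)^{-C}}{H_0},\qquad\text{and}\qquad \tau\le\frac{(Dw)^{C}}{H_0}\quad\text{if }G_0>0.$$

*(b) For every fixed $0<\alpha<1$,*

$$\mathbb P(\tau\le T^\alpha)=T^{-(1-\alpha)^2/2+o(1)}.$$

*Proof roadmap.* To travel distance $\delta$ in time $t$, the flow must reduce the loss by at least $\delta^2/t$. Theorem 1 bounds the reduction available within that distance, which gives the lower bounds on $\tau$. The upper bounds do not linearize the network. Homogeneity controls the layer norms, and nonnegativity of the features keeps the gradient of the output layer large. Together they give $\dot G\ge G^2/(Dw)^C$ until the target is reached.

**Remark.** With frozen features, the output layer moves the predictions at a rate of order $H_0^2$, which suggests a plateau of length $H_0^{-2}$. The actual length in Theorem 2 is the square root of this, up to polynomial factors, because the features grow during training.

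## 4 When selection saves a power of the training time

Put

$$e_*=2-\sqrt3,\qquad e(\beta)=\tfrac12\big(1-\min\{\beta,e_*\}\big)^2.$$

Then $e(0)=1/2$, and $e(\beta)=e_*$ for $\beta\ge e_*$.

**Theorem 3** (Optimal budgets)**.** *Assume (1) and (2), and fix $0<\varepsilon<1$.*

*(a) Drawing $\lceil T^{e_*+\varepsilon/2}\rceil$ candidates and training the one with the smallest initial loss succeeds within budget $T^{e_*+\varepsilon}$, with probability tending to one. Every unrestricted procedure with budget $T^{e_*-\varepsilon}$ succeeds with probability tending to zero.*

*(b) Suppose $\epsilon\to0$ and $\log(1/\epsilon)/\log T\to\beta\in[0,\infty)$. Some loss-only procedure with precision $\epsilon$ succeeds within budget $T^{e(\beta)+\varepsilon}$, with probability tending to one. There is a fixed reporting rule under which every such procedure with budget $T^{e(\beta)-\varepsilon}$ succeeds with probability tending to zero.*

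Table 1: Optimal exponents of $T$ under (1) and (2). The first row is attained with probability at least $1/2-o(1)$, and the others with probability tending to one.

| Procedure or available information | Exponent | Attained by |
|---|---|---|
| One run | $1$ | ordinary training |
| Losses with precision $T^{-o(1)}$ | $1/2$ | short restarts |
| Losses with precision $T^{-\beta}$, $0<\beta<2-\sqrt3$ | $(1-\beta)^2/2$ | smallest reported initial loss |
| Exact future losses, at no cost | $2-\sqrt3$ | smallest initial loss |

Selection therefore saves a power of the training time, even after paying for every rejected candidate. An accurately computed initial loss already attains the best exponent. Kernel scores and other predictors can improve on it only by a factor $T^{o(1)}$.

Precision, on the other hand, changes the exponent. If losses are recorded to a fixed number of digits, or to $O(\log D)$ digits, with worst-case rounding error, then no stopping or extrapolation rule has a better exponent than plain restarts.

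## 5 Related work

**Selection among candidates.** Anonymous (2027) introduces the budgeted comparison on which we build, and analyzes it for wide networks of fixed depth. Successive halving and Hyperband allocate training according to observed losses (Jamieson & Talwalkar, 2016; Li et al., 2018). The benefit of restarting algorithms with variable running times is classical (Luby et al., 1993). Dufour et al. (2026) measure gaps of up to a factor of two in training time between seeds of generative models. We compute the relevant tail of the training time and optimize over all procedures.

**Training time at large depth.** The closest results concern linear networks. Shamir (2019) proves that gradient descent needs $\exp(\Omega(D))$ updates at width one. Hu et al. (2020) prove a bound of $\exp(\Omega(D^c))$ for Gaussian initialization at width $O(D^{1-c})$. Those are lower bounds for discrete updates, with unspecified constants in the exponent. Theorem 2 concerns gradient flow on ReLU networks, and gives matching bounds, the constant, and the lower tail.

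Hanin & Rolnick (2018) observe that the sum of reciprocal widths governs when deep ReLU networks start to train. Theorem 2 proves a quantitative form of this observation for equal widths. Our upper bound uses the balance law of Du et al. (2018) and Euler's identity, in the manner of Lyu & Li (2020).

**Random deep features.** The random-walk description of log norms appears in Sussillo & Abbott (2014). Hanin & Nica (2020) prove log-normal limits, including the variance constant $5$, using a sign symmetry that we also use. We do not claim these facts about unperturbed networks as new.

Allen-Zhu et al. (2019) control worst-case weight perturbations when the width is polynomially large in the depth. Counting cells through intersections of hyperplanes goes back at least to Zaslavsky (1975), and Hanin & Rolnick (2019) apply this idea to activation regions in input space. Theorem 1 uses a weighted count over weight perturbations, with no condition relating depth and width.

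**Changing the initialization.** Rescaling the layers (Sussillo & Abbott, 2014; Mishkin & Matas, 2016) and retuning the variance at finite width (Caesar, 2026) address vanishing signals directly. We do not claim that selection is preferable to these remedies. Our results describe what it can achieve when the initialization law is fixed.

## 6 Conclusion and future work

For gradient flow on He-initialized ReLU networks under (1) and (2), selection reduces the cost of leaving the initial plateau from $T^{1+o(1)}$ to $T^{2-\sqrt3+o(1)}$, and this exponent is optimal.

Three questions remain open. We do not know whether the same exponents hold for discrete gradient descent with an inverse-polynomial step size. Our upper bounds on $\tau$ do not cover seeds with $G_0\le0$ or labels outside a half-space. Finally, multiclass problems may have later plateaus caused by the collapse of feature directions, and other scores may be needed there.

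---

# Supplement

## S1 Organization of the supplement

Section S2 proves Theorem 1. Section S3 bounds the time that the flow spends on the plateau. Sections S4 and S5 prove Theorems 2 and 3. Constants $C,c$ may depend on the data and $\kappa$, but not on $D$ or $w$.

## S2 Stability under worst-case perturbations

Throughout this section, $g_0,g_1,\dots$ are independent standard Gaussian vectors in $\mathbb R^w$, and $\mathbf 1$ is the all-ones vector. A supremum over the empty set is zero. All sets are semialgebraic, jointly in the random parameters, so the suprema below are measurable. Put

$$\tilde\delta=\delta\sqrt{w/2},\qquad \vartheta=\tilde\delta\sqrt w\le\delta w\le1.$$

### S2.1 Hyperplanes and slabs

For a bounded set $\mathcal S\subset\mathbb R^w$ and $j\ge0$, define

$$a_j(\mathcal S)=\mathbb E\sup\{(g_0\cdot v)_+^p:\ v\in\mathcal S,\ g_r\cdot v=0\text{ for }1\le r\le j\}.$$

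This quantity is invariant under orthogonal transformations of $\mathcal S$. For $\mathcal S\subset\mathbb R_+^w$, define the relaxation

$$b_j(\mathcal S)=\mathbb E\sup\{((g_0+\tilde\delta\mathbf 1)\cdot v)_+^p:\ v\in\mathcal S,\ |g_r\cdot v|\le\tilde\delta\,\mathbf 1\cdot v\text{ for }1\le r\le j\}.$$

**Lemma S1.** *If $\mathcal S\subset\mathbb R_+^w$ is bounded and convex, then*

$$b_j(\mathcal S)\le(1+10\sqrt w\,\vartheta)\sum_{r=0}^j\binom jr\vartheta^ra_{j-r}(\mathcal S).$$

*Proof.* We first remove the shift of $g_0$. Condition on $g_1,\dots,g_j$, and let $\mathcal T$ be the feasible set in the definition of $b_j$. Put $\rho=\sup_{\mathcal T}\|v\|$ and $\varphi(g)=\sup_{\mathcal T}(g\cdot v)_+^p$. For a standard normal scalar $Z$,

$$\mathbb E\varphi(g_0)\ge\rho^p\,\mathbb P(Z\ge1)\ge\rho^p/7,\qquad \mathbb E\varphi(g_0)^2\le\rho^{2p}w.$$

The density of $g_0+\tilde\delta\mathbf 1$ relative to $g_0$ has mean one and variance $e^{\vartheta^2}-1\le2\vartheta^2$. By Cauchy–Schwarz,

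$$\mathbb E\varphi(g_0+\tilde\delta\mathbf 1)\le\mathbb E\varphi(g_0)+\rho^p\sqrt{2w}\,\vartheta\le(1+10\sqrt w\,\vartheta)\,\mathbb E\varphi(g_0).$$

We next replace slabs by hyperplanes. Let $\mathcal T\subset\mathbb R^w_+\setminus\{0\}$ be any nonempty convex set, and let $g$ be standard Gaussian. Suppose $\mathcal T$ meets the slab $\{|g\cdot v|\le\tilde\delta\,\mathbf 1\cdot v\}$ but not the hyperplane $g^\perp$. By convexity, $g\cdot v$ has one sign on $\mathcal T$. Hence $\iota(g)$ or $\iota(-g)$ lies in $[0,\tilde\delta]$, where

$$\iota(g)=\inf_{v\in\mathcal T}\frac{g\cdot v}{\mathbf 1\cdot v}.$$

We have $\iota(g+t\mathbf 1)=\iota(g)+t$. Given the component of $g$ orthogonal to $\mathbf 1$, the variable $\iota(g)$ is therefore Gaussian with variance $1/w$. Each of the two events has probability at most $\tilde\delta\sqrt{w/(2\pi)}\le\vartheta/2$. Thus, allowing also the empty set,

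$$\mathbb P(\mathcal T\text{ meets the slab})\le\mathbb P(\mathcal T\cap g^\perp\ne\emptyset)+\vartheta\,\mathbf 1\{\mathcal T\ne\emptyset\}. \tag{S1}$$

Now condition on $g_0$, fix $t>0$, and consider the convex set $\{v\in\mathcal S:g_0\cdot v>t\}$. Its intersections with slabs and hyperplanes are convex, because the slabs are defined by linear inequalities. Apply (S1) to $g_1,\dots,g_j$ in turn, each time conditioning on the other vectors. Each slab either becomes a hyperplane or is dropped at the price of a factor $\vartheta$. Integrating against $pt^{p-1}\,dt$ and averaging over $g_0$ proves the lemma. ∎

### S2.2 Counting orthants

For $I\subset[w]$, let $P_I$ be the projection onto the coordinates in $I$.

**Lemma S2.** *The number of open orthants that meet a convex set $\mathcal Z\subset\mathbb R^w$ is at most the number of subsets $I\subset[w]$ for which $\mathcal Z\cap\ker P_I\ne\emptyset$.*

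*Proof.* We prove the corresponding statement for strict sign patterns of any list of coordinates, by induction on its length. For the empty list, both counts equal $\mathbf 1\{\mathcal Z\ne\emptyset\}$.

Suppose a strict pattern of $(z_2,\dots,z_w)$ occurs in $\mathcal Z$ with both signs of $z_1$. By convexity it also occurs in $\mathcal Z\cap\{z_1=0\}$. The number of full patterns is therefore at most the number of shorter patterns on $\mathcal Z$ plus the number on $\mathcal Z\cap\{z_1=0\}$. By induction, these are bounded by the numbers of admissible sets $I$ with $1\notin I$ and with $1\in I$, respectively. ∎

### S2.3 One layer

Let $\mathcal S\subset\mathbb R_+^w$ be bounded and convex, and let $W$ have independent $N(0,2/w)$ entries. Define

$$\mathcal Z=\{z:\ \|z-Wv\|<\delta\,\mathbf 1\cdot v\text{ for some }v\in\mathcal S\}.$$

This set is bounded and convex, since $\mathbf 1\cdot v$ is linear in $v$. For $U\subset[w]$, let $O_U$ be the open orthant whose positive coordinates are those in $U$. Put

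$$\mathcal S_U=P_U(\mathcal Z\cap O_U)=\operatorname{ReLU}(\mathcal Z\cap O_U).$$

Each $\mathcal S_U$ is again a bounded convex subset of $\mathbb R^w_+$.

**Lemma S3.** *For every $j\ge0$,*

$$\mathbb E\sum_Ua_j(\mathcal S_U)\le\mu(p)\sum_{i=0}^w\binom wi b_{i+j}(\mathcal S).$$

*Proof.* Let $\Sigma$ be a diagonal sign matrix. Replacing $W$ by $\Sigma W$ preserves its law and replaces $\mathcal Z$ by $\Sigma\mathcal Z$. It therefore replaces $\mathcal S_U$ by $\Sigma P_U(\mathcal Z\cap\Sigma O_U)$. The outer factor $\Sigma$ does not affect $a_j$. Averaging over $\Sigma$ gives

$$\mathbb Ea_j(\mathcal S_U)=2^{-w}\,\mathbb E\sum_{O}a_j\big(P_U(\mathcal Z\cap O)\big), \tag{S2}$$

where the sum is over all open orthants.

Fix $W$ and the vectors $g_0,\dots,g_j$ in the definition of $a_j$. For $t>0$, apply Lemma S2 to the convex set

$$\{z\in\mathcal Z:\ g_0\cdot P_Uz>t,\ \ g_r\cdot P_Uz=0\text{ for }1\le r\le j\}.$$

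Integration against $pt^{p-1}\,dt$ bounds the expectation on the right of (S2) by $\sum_{I\subset[w]}\mathbb EF_{U,I}$, where

$$F_{U,I}=\sup\{(g_0\cdot P_Uz)_+^p:\ z\in\mathcal Z,\ P_Iz=0,\ g_r\cdot P_Uz=0\text{ for }1\le r\le j\}.$$

Now condition on $g_0,\dots,g_j$ and average over $W$. Put $V=U\setminus I$, so that $P_Uz=P_Vz$ on the feasible set. If $j\ge|V|$, the constraints almost surely force $P_Vz=0$, and $F_{U,I}=0$.

Otherwise, choose an orthonormal basis $o_1,\dots,o_j$ of the span of $P_Vg_1,\dots,P_Vg_j$. Write the component of $P_Vg_0$ orthogonal to that span as $\chi o_0$, with $\|o_0\|=1$ and $0<\chi\le\|P_Ug_0\|$. Let $o_{j+1},\dots,o_{j+|I|}$ be the coordinate vectors indexed by $I$. All the vectors $o_r$ are orthonormal and do not depend on $W$. Every feasible $z$ satisfies

$$o_r\cdot z=0\quad(r\ge1),\qquad g_0\cdot P_Uz=\chi\,o_0\cdot z.$$

The vectors $g_r'=\sqrt{w/2}\,W^\top o_r$ are independent standard Gaussians. If $v\in\mathcal S$ witnesses $z\in\mathcal Z$, then $|o_r\cdot(z-Wv)|\le\delta\,\mathbf 1\cdot v$ for every $r$. Consequently,

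$$|g'_r\cdot v|\le\tilde\delta\,\mathbf 1\cdot v\quad(r\ge1),\qquad g_0\cdot P_Uz\le\chi\sqrt{2/w}\,(g_0'+\tilde\delta\mathbf 1)\cdot v.$$

It follows that

$$\mathbb EF_{U,I}\le(2/w)^{p/2}\,\mathbb E\|P_Ug_0\|^p\;b_{|I|+j}(\mathcal S).$$

For a uniformly random subset $U$, the variable $\|P_Ug_0\|$ has the law of $\|\operatorname{ReLU}(g_0)\|$. Summing over $I$ and $U$ in (S2) proves the lemma. ∎

### S2.4 Proof of Theorem 1

For an integer $K\ge0$, define the potential

$$\Psi_K(\mathcal S)=\sum_{j=0}^K\binom Kj a_j(\mathcal S).$$

Put $K'=K+w$. Lemma S3 and Vandermonde's identity give

$$\mathbb E\sum_U\Psi_K(\mathcal S_U)\le\mu(p)\sum_{j=0}^{K'}\binom{K'}{j}b_j(\mathcal S).$$

Insert Lemma S1 and use $\binom{K'}{j}\binom jr=\binom{K'}{j-r}\binom{K'-j+r}{r}$. For fixed $j-r$, the sum over $r$ contributes at most $(1+\vartheta)^{K'}$. Thus, for $K'\le Dw$,

$$\mathbb E\sum_U\Psi_K(\mathcal S_U)\le\mu(p)(1+10\sqrt w\,\vartheta)(1+\vartheta)^{K'}\Psi_{K'}(\mathcal S)\le\mu(p)e^{11Dw^2\delta}\,\Psi_{K'}(\mathcal S). \tag{S3}$$

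The first layer enters only through the vector $W_1x$ and a perturbation of norm less than $\delta$. We may therefore replace $x$ by the first coordinate vector $\mathbf e\in\mathbb R^w$, and $W_1$ by a square Gaussian matrix with first column $W_1x$. Start from $\mathcal S=\{\mathbf e\}$ and apply the construction of Section S2.3 with $W_1,\dots,W_D$. This gives sets $\mathcal S_{U_1\dots U_D}$ indexed by activation patterns.

Consider a perturbed network with $h_D\ne0$. All its feature vectors are nonzero, so its preactivations satisfy

$$\|z_l-W_lh_{l-1}\|<\delta\,\mathbf 1\cdot h_{l-1},\qquad h_0=\mathbf e,\quad h_l=\operatorname{ReLU}(z_l).$$

These strict inequalities define an open set of sequences $(z_1,\dots,z_D)$. Sequences with no zero coordinate are dense in it, and each of them ends in one of the sets $\mathcal S_{U_1\dots U_D}$. Also $a_0(\mathcal S)\ge\mathbb EZ_+^p\sup_{\mathcal S}\|v\|^p$. Hence

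$$\mathbb EZ_+^p\cdot m_\delta(x)^p\le\sum_{U_1,\dots,U_D}\Psi_0(\mathcal S_{U_1\dots U_D}).$$

Take expectations and apply (S3) from the last layer to the first. At each stage the input sets are independent of the current matrix. The result is at most

$$\mu(p)^De^{11D^2w^2\delta}\,\Psi_{Dw}(\{\mathbf e\}).$$

Finally, $a_j(\{\mathbf e\})=0$ for $j\ge1$, so $\Psi_{Dw}(\{\mathbf e\})=\mathbb EZ_+^p$. This proves the upper bound. The lower bound follows by taking all perturbations to be zero. ∎

## S3 Time spent on the plateau

### S3.1 Identities for the flow

We use two standard facts. The Clarke flow of a locally Lipschitz function has local solutions from every starting point (Aubin & Cellina, 1984, Chapter 2). If the function is also semialgebraic, every solution satisfies $\frac d{dt}L=-\|\dot\theta\|^2$ almost everywhere (Davis et al., 2020, Section 5). Therefore

$$\dot G=\|\dot\theta\|^2,\qquad \|\theta_t-\theta_0\|^2\le t\,(G(\theta_t)-G_0). \tag{S4}$$

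Since $G\le L_\varnothing$, solutions exist for all time.

Multiplying one layer by $c>0$ changes $G$ to $cN-c^2Q/2$. At a point of differentiability, the inner product of any layer with its gradient block is thus $N-Q$. The block for $A$ is $\nabla_AG$, which is continuous in $\theta$. Both identities pass to limits and convex combinations, so they hold for every Clarke subgradient.

All squared layer norms, including $\|A\|^2$, consequently change by a common amount $s(t)$, with

$$s(0)=0,\qquad\dot s=2(N-Q)=2G-Q. \tag{S5}$$

Let $R$ be the largest squared layer norm at initialization. Every squared layer norm is then at most $R+s$.

### S3.2 An upper bound

**Lemma S4.** *If $G_0>0$, then $\tau\le C\,R\,G_0^{-1-4/D}$.*

*Proof.* Assume $G_0<\kappa$, since otherwise $\tau=0$. We work at times $t<\tau$, when $0<G_0\le G<\kappa$. Cauchy–Schwarz gives $G\le N\le\sqrt Q$. Also $Q<2N$, so $\sqrt Q\le2$.

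We first bound the gradient of the output layer. Choose $i_*$ with $\|h_D(x_{i_*})\|=H>0$, and put

$$A_*=\gamma H^{-2}\,u\,h_D(x_{i_*})^\top,\qquad \|A_*\|=\gamma/H.$$

Because the features are nonnegative, $A_*h_D(x_i)=\omega_iu$ with $0\le\omega_i\le\gamma$ and $\omega_{i_*}=\gamma$. Replacing $A$ by $A_*$ would therefore give progress at least

$$\frac1n\sum_i\omega_i(\gamma-\omega_i/2)\ge\frac{\gamma^2}{2n}.$$

Put $\kappa'=\gamma^2/(2n)-\kappa>0$. The function $G$ is concave in $A$, and $\|A\|H\ge\sqrt Q$. Using also $\gamma\le1$, we obtain

$$\|\nabla_AG\|\ge\frac{\kappa'}{\gamma/H+\|A\|}=\frac{\kappa'}{\|A\|}\cdot\frac{\|A\|H}{\gamma+\|A\|H}\ge\frac{\kappa'\sqrt Q}{3\|A\|}.$$

With $c=\kappa'^2/9$, this gives the first inequality below. The second follows from Cauchy–Schwarz applied to $\langle W_l,\dot W_l\rangle=\dot s/2$ in each hidden layer:

$$\dot G\ge\frac{cQ}{R+s},\qquad \dot G\ge\frac{D\dot s^2}{4(R+s)}. \tag{S6}$$

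If $\dot s\ge G$, the second inequality gives $\dot s/(R+s)\le(4/D)\dot G/G$. If $\dot s<G$, then (S5) gives $Q>G>\dot s$, and the first gives $\dot s/(R+s)\le\dot G/c$. In either case,

$$\frac d{dt}\log(R+s)\le\frac4D\frac d{dt}\log G+\frac{\dot G}c.$$

Integration yields $R+s\le R\,e^{\kappa/c}G_0^{-4/D}$. Since $Q\ge G^2$, the first inequality in (S6) now gives

$$-\frac d{dt}\frac1G\ge\frac{c\,G_0^{4/D}}{R\,e^{\kappa/c}}.$$

The positive function $1/G$ starts at $1/G_0$, which proves the claim. ∎

For large $D$, each initial squared layer norm is stochastically dominated by $(2/w)\chi^2_{w^2}$. Markov's inequality and $\mathbb E\exp(\chi^2_m/4)=2^{m/2}$ give

$$\mathbb P(R>Dw)\le(D+1)e^{-Dw^2/10}. \tag{S7}$$

This is smaller than every fixed power of $1/T$.

### S3.3 A lower bound

From now on, fix $\delta=(Dw)^{-4}$ and put

$$\Gamma=(\|A\|+1)\max_im_\delta(x_i),$$

evaluated at initialization. For $0<\epsilon\le1$, let $\sigma_\epsilon$ be the first time at which $|G|\ge\epsilon$. In particular, $\tau\ge\sigma_\kappa$.

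**Lemma S5.** *If $\Gamma<\epsilon/2$, then $\sigma_\epsilon\ge\delta^2/(4\Gamma)$. For $0<p\le1$ and $t\ge0$,*

$$\mathbb P(\sigma_\epsilon\le t)\le C\mu(p)^D\big(\epsilon^{-p}+(t/\delta^2)^p\big).$$

*Proof.* On the parameter ball of radius $\delta$ around $\theta_0$, all training outputs have norm at most $\Gamma$. If $\Gamma<\epsilon/2$, then $|G|\le\Gamma+\Gamma^2/2\le2\Gamma<\epsilon$ on this ball. By (S4), the time $t'$ at which the flow first reaches its boundary satisfies $\delta^2\le4\Gamma t'$. This proves the first assertion.

The matrix $A$ is independent of the hidden layers, and $\mathbb E\|A\|^2=k$. Theorem 1 therefore gives $\mathbb E\Gamma^p\le C\mu(p)^D$. The event $\sigma_\epsilon\le t$ requires $\Gamma\ge\epsilon/2$ or $\Gamma\ge\delta^2/(4t)$. Markov's inequality finishes the proof. ∎

## S4 Distribution of the plateau length

### S4.1 Unperturbed features

The variable $X$ is an average of $w$ independent nonnegative variables with mean one and variance five. Thus $\mathbb E|X-1|^3=O(w^{-3/2})$ and $\mathbb P(X<1/2)\le e^{-cw}$.

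For fixed $0<p\le2$, the second-order Taylor remainder of $z^{p/2}$ at $1$ is at most $C|z-1|^3$ for all $z\ge0$. Hence

$$\mu(p)=1+\frac{5p(p-2)}{8w}+O(w^{-3/2}),\qquad \mu(p)^D=T^{p^2/2-p+o(1)}. \tag{S8}$$

Given $X>0$, we have $X\ge2Z^2/w$, where $Z$ is the first positive coordinate of $g$ and has the half-normal law. So $\mathbb E[(\log X)^4;\,0<X<1/2]=O(\log^4w)$. By Cauchy–Schwarz, this range contributes an exponentially small amount to the first two moments of $\log X$. Taylor expansion on $X\ge1/2$ gives

$$\mathbb E[\log X\mid X>0]=-\frac5{2w}+O(w^{-3/2}),\qquad \mathbb E[\log^2X\mid X>0]=O(1/w).$$

The probability that one of $D$ copies of $X$ vanishes is at most $D2^{-w}\le1/D$. Chebyshev's inequality now shows that, for each $i$,

$$\frac{\log\|h_D(x_i)\|}{\log T}\to-1\quad\text{in probability}. \tag{S9}$$

We also need the conditional law of $N$. Given the hidden layers, $N$ is centered Gaussian with standard deviation

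$$\frac1{\sqrt w}\Big\|\frac1n\sum_iy_ih_D(x_i)^\top\Big\|\ge\frac1{\sqrt w}\Big\|\frac1n\sum_i\langle u,y_i\rangle h_D(x_i)\Big\|\ge\frac{\gamma H_0}{n\sqrt w}. \tag{S10}$$

The last step uses nonnegativity of the features. Moreover, $Q\le\|A\|^2H_0^2$ and $\mathbb P(\|A\|>D)\le k/D^2$.

**Lemma S6.** *For every fixed $0<\alpha<1$,*

$$\mathbb P(G_0\ge T^{-\alpha})\ge T^{-(1-\alpha)^2/2-o(1)}.$$

*Proof.* Fix $0<\alpha'<\alpha$ and a small $\zeta>0$ with $\alpha'+\zeta<\alpha$. Put $p=1-\alpha'$ and $Y=\|h_D(x_1)\|$. Tilt the law of the hidden layers by the density $Y^p/\mu(p)^D$.

By (S8), for small fixed $t>0$, the tilted expectation of $Y^{\pm t}$ is $T^{\mp\alpha't+t^2/2+o(1)}$. Take $t<\min\{\zeta,p\}$. Markov's inequality shows that the event $T^{-\alpha'-\zeta}\le Y\le T^{-\alpha'+\zeta}$ has tilted probability tending to one. Undoing the tilt gives

$$\mathbb P(Y\ge T^{-\alpha'-\zeta})\ge\tfrac12\mu(p)^DT^{p(\alpha'-\zeta)}=T^{-p^2/2-p\zeta-o(1)}.$$

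Next put $p'=1-\alpha'/2>p$. Markov's inequality and (S8) give

$$\mathbb P(H_0>T^{-\alpha'/2})\le T^{-p'^2/2+o(1)}.$$

For small $\zeta$, this is negligible compared with the preceding lower bound. The event $T^{-\alpha'-\zeta}\le H_0\le T^{-\alpha'/2}$ therefore has probability at least $T^{-p^2/2-p\zeta-o(1)}$.

On this event, (S10) shows that $N\ge\gamma H_0/(n\sqrt w)$ and $\|A\|\le D$ hold together with conditional probability at least $1/8$, for large $D$. Then

$$G_0\ge\frac{\gamma H_0}{n\sqrt w}-\frac{D^2H_0^2}2\ge T^{-\alpha}$$

for large $D$. Let $\zeta\downarrow0$ and then $\alpha'\uparrow\alpha$. ∎

### S4.2 Proof of Theorem 2

**Part (a).** The limit for $H_0$ follows from (S9). By (S10), with probability tending to one,

$$|N|\ge\frac{H_0}{Dw},\qquad Q\le D^2H_0^2=o\Big(\frac{H_0}{Dw}\Big).$$

On this event, $G_0$ has the sign of $N$ and $|G_0|\ge H_0/(2Dw)$. Symmetry of $N$ gives $\mathbb P(G_0>0)\to1/2$.

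If $G_0>0$ on this event, then $G_0\ge T^{-2}$ with probability tending to one, so $G_0^{-4/D}=O(1)$. Lemma S4 and (S7) give the upper bound on $\tau$.

For the lower bound, apply Theorem 1 with $p=1/D$. Jensen's inequality gives $\mu(p)\le1$, so

$$\mathbb E\big[m_\delta(x_i)^{p}-\|h_D(x_i)\|^{p}\big]\le e^{11D^2w^2\delta}-1=O((Dw)^{-2}).$$

The integrand is nonnegative. If $\|h_D(x_i)\|\ge T^{-2}$ and $m_\delta(x_i)\ge2\|h_D(x_i)\|$, it is at least $T^{-2/D}(2^{1/D}-1)\ge c/D$. Markov's inequality and (S9) therefore show that $m_\delta(x_i)\le2\|h_D(x_i)\|$ for all $i$, with probability tending to one.

Hence $\Gamma\le2(D+1)H_0<\kappa/2$ with probability tending to one. Lemma S5 gives $\tau\ge\delta^2/(8(D+1)H_0)$.

**Part (b).** Lemma S5 with $p=1-\alpha$, together with (S8), gives

$$\mathbb P(\tau\le T^\alpha)\le T^{p^2/2-p+p\alpha+o(1)}=T^{-(1-\alpha)^2/2+o(1)}.$$

Conversely, fix $0<\alpha'<\alpha$. If $G_0\ge T^{-\alpha'}$ and $R\le Dw$, then Lemma S4 gives $\tau\le T^\alpha$ for large $D$. By Lemma S6 and (S7), this event has probability at least $T^{-(1-\alpha')^2/2-o(1)}$. Let $\alpha'\uparrow\alpha$. ∎

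## S5 Optimal budgets

We now prove Theorem 3. Note that $(1-e_*)^2/2=e_*$. By (S7), all candidates in a pool of size $T^{O(1)}$ satisfy $R\le Dw$ with probability tending to one. We use this event in each construction.

### S5.1 Unrestricted procedures

By Lemma S6, each candidate has $G_0\ge T^{-e_*}$ with probability at least $T^{-e_*-o(1)}$. A pool of $\lceil T^{e_*+\varepsilon/2}\rceil$ candidates contains one with probability tending to one. The candidate with the smallest initial loss then also has $G_0\ge T^{-e_*}$. By Lemma S4, it reaches the target in time $T^{e_*+o(1)}$. The total cost is at most $T^{e_*+\varepsilon}$ for large $D$.

For the converse, generate an infinite independent sequence of candidates in advance. A procedure with budget $B\ge1$ can draw only the first $\lfloor B\rfloor$ of them. It can train each for time at most $B$. Whatever information it uses, Lemma S5 bounds its success probability by

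$$B\,\mathbb P(\tau\le B)\le B^{1+p}\,T^{p^2/2-p+o(1)}.$$

Choose $p=\sqrt3-1$, for which $p-p^2/2=(1+p)e_*$. The bound tends to zero when $B=T^{e_*-\varepsilon}$. A budget below one allows no draw at all. This proves part (a).

### S5.2 Loss-only procedures

**Construction for $\beta>0$.** Choose $0<\alpha<\min\{\beta,e_*\}$ so that $(1-\alpha)^2/2<e(\beta)+\varepsilon/2$. Draw $\lceil T^{e(\beta)+\varepsilon/2}\rceil$ candidates. By Lemma S6, one of them has $G_0\ge T^{-\alpha}$ with probability tending to one.

Since $\epsilon=o(T^{-\alpha})$, the candidate with the smallest reported loss has $G_0\ge T^{-\alpha}/2$. Train it for time $T^{e_*}$. This suffices by Lemma S4, and the total cost is at most $T^{e(\beta)+\varepsilon}$ for large $D$.

**Construction for $\beta=0$.** Put $\alpha=\varepsilon/3$. Draw $\lceil T^{1/2}\rceil$ candidates and train each for time $T^{2\alpha}$. The cost is at most $T^{1/2+\varepsilon}$ for large $D$.

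By Lemma S6, some candidate has $G_0\ge T^{-\alpha}$ with probability tending to one. Apply Lemma S4 with a fixed target $\kappa_1\in(\kappa,\gamma^2/(2n))$. That candidate ends with $G\ge\kappa_1$, because $G$ is nondecreasing. The candidate with the smallest final report therefore has $G\ge\kappa_1-2\epsilon\ge\kappa$ for large $D$.

**Converse.** If $\beta\ge e_*$, the claim follows from part (a). Suppose $\beta<e_*$. Use the rule that reports $L_\varnothing$ whenever $|G|<\epsilon$, and reports the true loss otherwise.

Condition on the procedure's internal randomness. Let $t_1,\dots,t_M$ be the total training times that it would allocate if every report were $L_\varnothing$. These numbers do not depend on the candidates, and $M+\sum_mt_m\le B$.

If $\sigma_\epsilon>t_m$ for every candidate $m$, the procedure follows exactly this schedule. It then fails, because $\epsilon<\kappa$ for large $D$. Apply Lemma S5 and use $t^p\le1+t$ for $0<p\le1$. The success probability is at most

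$$C\mu(p)^D\sum_{m=1}^M\big(\epsilon^{-p}+\delta^{-2p}(1+t_m)\big)\le B\,T^{p^2/2-p+p\beta+o(1)}.$$

With $p=1-\beta$, the right side is $B\,T^{-(1-\beta)^2/2+o(1)}$. It tends to zero when $B=T^{e(\beta)-\varepsilon}$. This proves part (b). ∎
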